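# Relay-DICE: Unbiased Stationary Distribution Correction with Optimal Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation reweights logged episodes so that they represent a target policy. Average-DICE (Che et al., 2025) does this without bias, but its variance can be infinite and its error can decay very slowly. We introduce Relay-DICE, a nonnegative corrector for finite episodic Markov decision processes that is exactly unbiased for every function and every number $K$ of episodes. It has finite moments of all orders below an exponent $p^*>1$ given by a spectral radius. This exponent is optimal: if every step can end the episode, no unbiased corrector has a finite moment of higher order, however large $K$ is. In particular, $p^*<2$ forces infinite variance. Even then, Relay-DICE has mean absolute error of order $K^{-1/2}$ and is asymptotically normal with the Cramér–Rao variance. We give finite-sample bounds with explicit constants.

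## 1 Introduction

Off-policy evaluation (OPE) estimates the value of one policy from episodes generated by another. The two policies visit different states, so the logged rewards must be reweighted. Exactly unbiased weights are useful because averaging many estimates built from them leaves no systematic error.

Importance sampling (IS) provides such weights at the price of multiplying action ratios along each episode (Precup et al., 2000). Che et al. (2025) average the discounted products over the visits to each state. Their main theorem says that the resulting corrector, Average-DICE, is unbiased for every function. The theorem does not bound the error, and the ratio products remain in the estimate.

Estimators that use the Markov property avoid these products, and in finite problems they reach the Cramér–Rao bound asymptotically (Yin and Wang, 2020; Uehara et al., 2020; Hao et al., 2021). They are biased, however. This leads to a question: how much of the curse of the horizon is forced by exact unbiasedness?

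We show that unbiasedness forces the tail exponent of importance sampling, but costs nothing in first-order accuracy.

- **Optimal moments.** Relay-DICE has finite moments of all orders $p<p^*$. For almost every transition kernel, every unbiased corrector has infinite moments of all orders $p>p^*$, at every sample size.
- **Efficiency for every $p^*$.** Relay-DICE is asymptotically normal with the Cramér–Rao variance, and all its normalized moments of order below $p^*$ converge.
- **Finite-sample bounds.** Its mean absolute error and its deviation bound involve no IS moment. In its mean squared error, the IS second moment is multiplied by a factor that is exponentially small in $K$.

The corrector simulates the target policy by passing from one logged episode to another, while holding one unfinished episode in reserve. It uses importance weights only if the episodes run out.

## 2 Background

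**Notation.** For a measure $\alpha$ and a function $g$ on a finite set, $\alpha g=\sum_x\alpha(x)g(x)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\operatorname{spr}$ for the spectral radius. We use the convention $\gamma^\infty=0$.

**Markov Decision Process.** The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a termination state $\varsigma$, an initial law $\nu$ on $\mathcal S$, and a kernel $P$ from $\mathcal S\times\mathcal A$ to $\mathcal S\cup\{\varsigma\}$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. An episode consists of pairs $X_j=(S_j,A_j)$ for $j<T$, with $S_T=\varsigma$.

**Stationary State Distribution.** The discounted distribution of the target policy $\pi$ is
$$d(x)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P_\pi(j<T,\ X_j=x).$$
Its state marginal is the distribution $d_{\pi,\gamma}$ of Che et al. Let $\mathcal X$ be the support of $d$, and let $\mathcal S_\pi$ be the support of the marginal. For a function $f$ on pairs, such as the reward, we estimate $J=df$. The value function is
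$$v(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{j<T}\gamma^jf(X_j)\,\Big|\,S_0=s\Big],\qquad v(\varsigma)=0 .$$

**Off-Policy Evaluation.** The dataset $\mathcal D$ holds $K$ independent episodes of a behaviour policy $\mu$. It has $n$ transitions, of which $N_x$ start from the pair $x$. The policies and $\gamma$ are known, while $\nu$ and $P$ are not. Put $\rho(s,a)=\pi(a|s)/\mu(a|s)$ and $\rho_{i:j}=\prod_{l=i}^j\rho(X_l)$, with empty products equal to one.

A *corrector* $c_{\mathcal D}$ gives the estimate $\mathbb E_{X\sim\mathcal D}[c_{\mathcal D}(X)f(X)]$, where $X$ is uniform over the logged pairs. An estimator is *unbiased* if its mean is $J$ in every MDP satisfying the assumptions of Section 4. For a function of the state, Average-DICE returns
$$\frac{1-\gamma}{K}\sum_{i=1}^K\sum_{j<T^i}\gamma^j\rho^i_{0:j-1}f(S^i_j). \tag{1}$$

## 3 Related Works

Expression (1) is a per-decision IS estimate (Precup et al., 2000). Such estimates can have infinite variance when the MDP has cycles (Sutton and Barto, 2018, Example 5.5). Sequential doubly robust estimators are unbiased and often have less variance, but they keep the ratio products (Jiang and Li, 2016). Conditional IS removes the products when the required conditional expectations are available (Rowland et al., 2020; Liu et al., 2020).

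Marginalized methods estimate the distribution ratio instead (Liu et al., 2018; Nachum et al., 2019). Efficiency bounds, and estimators attaining them, are given by Kallus and Uehara (2020), Yin and Wang (2020), Uehara et al. (2020) and Hao et al. (2021). The analysis of Yin and Wang passes through an unbiased "fictitious" estimator, which cannot be computed from data. Recent work weakens the function approximation conditions for accurate evaluation (Li and Jiang, 2026; van der Laan and Kallus, 2026; Zhao and Qin, 2026). These guarantees concern the size of the error rather than exact unbiasedness.

Two works are closest to our construction. Grünewälder and Obermayer (2009) condition the on-policy Monte Carlo estimate on the transition counts and obtain a minimum variance unbiased estimator. Mandel et al. (2016) simulate a policy from queues of logged transitions. Their queue evaluator stops when a queue is empty, and their unbiased method uses rejection sampling of whole episodes. We use both ideas, conditioning and queues. The reserve episode is what makes our off-policy replay unbiased.

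The representation of a Markov chain by successor lists comes from Diaconis and Fulton (1991) and Wilson (1996). The shuffling lemma is the argument behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951; Whittle, 1955). Our lower bound starts from the Hölder bound of Barankin (1949) and continues it analytically to signed kernels. To our knowledge, neither the moment threshold nor an efficient unbiased corrector in the infinite-variance regime was previously known.

## 4 Distribution Corrector

**Assumption 4.1.** If $\pi(a|s)>0$, then $\mu(a|s)>0$.

**Assumption 4.2.** $\mathbb E_\mu[T]<\infty$.

Che et al. state coverage in terms of states, but the change of measure in their proof uses Assumption 4.1. In the analysis we discard states that $\mu$ cannot reach. The transition matrix $P_\mu$ on $\mathcal S$ then has spectral radius below one, so $T$ has an exponential tail.

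**Lists and walkers.** Write the dataset as a walk
$$\varsigma\to S_0\to X_0\to S_1\to X_1\to\cdots\to\varsigma\to\cdots\to\varsigma$$
on the vertex set $\{\varsigma\}\cup\mathcal S\cup(\mathcal S\times\mathcal A)$. For each vertex $y$, let $\Lambda_y$ list its successors in order of appearance. Its length is $N_y$, and $N_\varsigma=K$.

A *walker* is launched at $\varsigma$. To *move* a walker at $y$, delete the first remaining entry of $\Lambda_y$ and send the walker there. We call this a *read* of $y$. A walker retires when it returns to $\varsigma$.

**One run.** Start with the zero measure $Z$ on pairs and a supply of $K$ walkers.

1. In each list, independently and uniformly shuffle all entries except the final one.
2. Launch a walker and move it once. It is the *carrier*, and its position is $S_0$.
3. For $j=0,1,\dots$, stop if $S_j=\varsigma$. Otherwise draw $A_j\sim\pi(\cdot|S_j)$ and put $X_j=(S_j,A_j)$. Launch the remaining walkers one at a time as *scouts*, moving each until it reaches $X_j$ or retires.
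   - If a scout reaches $X_j$, add $(1-\gamma)\gamma^j$ to $Z(X_j)$ and abandon the carrier. The scout becomes the carrier and moves once. Its new position is $S_{j+1}$.
   - If the supply runs out first, set $\xi=j$ and go to step 4.
4. Move the carrier, which is still at $S_\xi$, until it retires. If it visits the pairs $X'_0,X'_1,\dots$, add $\gamma^\xi W_i$ to $Z(X'_i)$, where
$$W_i=(1-\gamma)\gamma^i\,\frac{\mathbb 1[X'_0=X_\xi]}{\mu(A_\xi|S_\xi)}\prod_{l=1}^i\rho(X'_l).$$

Put $Y=\sum_iW_i$. If step 4 is never reached, put $\xi=\infty$ and $Y=0$. Step 4 keeps the action $A_\xi$ because the chance that the search fails depends on it.

No run reads an empty list (Lemma A.1), and $Z$ is supported on logged pairs. **Relay-DICE** is
$$\hat d=\mathbb E[Z\mid\mathcal D],\qquad c_{\mathcal D}(x)=\frac{n\,\hat d(x)}{N_x}\quad(N_x>0).$$
Its estimate is $\hat J=\mathbb E_{X\sim\mathcal D}[c_{\mathcal D}(X)f(X)]=\hat df$. For functions of the state, the corrector is $c_{\mathcal D}(s)=n\sum_a\hat d(s,a)/N_s$.

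**The moment exponent.** For $p\ge1$, define a matrix on $\mathcal S_\pi$ by
$$B_p(s,s')=\sum_{a:\,\pi(a|s)>0}\mu(a|s)\,\big(\gamma\rho(s,a)\big)^pP(s'|s,a),$$
and set
$$p^*=\sup\{p\ge1:\operatorname{spr}B_p<1\}.$$
Kingman (1961) proved that if each entry of a nonnegative matrix is log-convex in a real parameter or identically zero, then so is the spectral radius. Also $\operatorname{spr}B_1\le\gamma$. Hence $p^*\in(1,\infty]$, with $\operatorname{spr}B_p<1$ for $1\le p<p^*$ and $\operatorname{spr}B_p>1$ for $p>p^*$.

**The efficient variance.** Let $m_x$ be the expected number of visits to $x$ in one $\mu$-episode, and put
$$\sigma^2=\operatorname{Var}_\nu(v)+\gamma^2H^2\sum_{x\in\mathcal X}\frac{d(x)^2}{m_x}\operatorname{Var}_{P(\cdot|x)}(v).$$

Like Average-DICE, the corrector recovers the density ratio.

**Proposition 4.3 (Consistency).** Under Assumptions 4.1 and 4.2, $c_{\mathcal D}(x)\to d(x)/d_\mu(x)$ almost surely as $K\to\infty$, for every $x$ with $d_\mu(x):=m_x/\mathbb E_\mu[T]>0$.

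Our main theorem follows.

**Theorem 4.4 (Unbiasedness with optimal moments and efficiency).** Let Assumptions 4.1 and 4.2 hold, and let $f$ take values in $[0,1]$.

**(a)** For every $K\ge1$, $c_{\mathcal D}\ge0$ and $\mathbb E\hat J=J$. The identity holds for every real $f$.

**(b)** For every $K\ge1$ and $1\le p<p^*$, $\mathbb E|\hat J|^p<\infty$.

**(c)** Suppose that $v(s)>0$ and $P(\varsigma|s,a)>0$ for all $s\in\mathcal S_\pi$ and $a\in\mathcal A$. Then, for every $K\ge1$ and $p>p^*$, every unbiased estimator $U$ of $J$ has $\mathbb E|U|^p=\infty$. The estimator may be signed or randomized.

**(d)** Let $G$ be standard normal. As $K\to\infty$,
$$\sqrt K(\hat J-J)\Rightarrow\sigma G,\qquad \mathbb E\big|\sqrt K(\hat J-J)\big|^p\to\sigma^p\,\mathbb E|G|^p\quad(1\le p<p^*).$$
For every $K$, every unbiased estimator has variance at least $\sigma^2/K$.

Part (a) is the conclusion of the main theorem of Che et al., here for the new corrector. Parts (b) and (c) determine the best possible integrability. The condition on $v$ holds for $f\equiv1$, so (c) applies to every corrector that is unbiased for all functions.

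Under the conditions of (c), there is therefore a dichotomy.

- If $p^*>2$, then $K\operatorname{Var}\hat J\to\sigma^2$, the smallest possible limit.
- If $p^*<2$, every unbiased estimator has infinite variance at every sample size. Still, $\sqrt K\,\mathbb E|\hat J-J|\to\sigma\sqrt{2/\pi}$.

The termination condition in (c) holds for almost every kernel. It cannot simply be dropped. In a deterministic MDP, the doubly robust estimator built from that MDP's action values has zero variance, and it remains unbiased in all other MDPs. Theorem C.1 gives a lower bound when only some states can terminate.

## 5 Relay-DICE Algorithm

### 5.1 Computation

The conditional expectation defining $\hat d$ can be replaced by the average of $B$ conditionally independent runs. Write $\hat J_B$ for the resulting estimate. The weights stay nonnegative and exactly unbiased for every $B\ge1$. One run makes at most $2n+K$ reads, so the algorithm makes $O(Bn)$ list operations and solves no linear system.

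### 5.2 Finite-Sample Analysis

Let $h_x$ be the probability that one $\mu$-episode visits $x$. Put $h=\min_{x\in\mathcal X}h_x>0$ and $\kappa=h/H$. The relevant IS moment is
$$M_p=\max_{(s,a)\in\mathcal X}\mathbb E_\mu\Big[\Big((1-\gamma)\frac{\mathbb 1[A_0=a]}{\mu(a|s)}\sum_{j<T}\gamma^j\rho_{1:j}\Big)^p\,\Big|\,S_0=s\Big]^{1/p}.$$
We have $M_1\le1$, and $M_p<\infty$ for $p<p^*$ (Lemma A.3).

**Theorem 5.1.** Let Assumptions 4.1 and 4.2 hold, let $f$ take values in $[0,1]$, and let $\delta\in(0,1)$. Put
$$\ell=\log\frac{8|\mathcal X|K}{\delta},\qquad R=\frac{H^2\sqrt{|\mathcal S|}\,\ell}{hK},$$
and suppose that $K\ge36H\ell/h$. Then, with probability at least $1-\delta$,
$$|\hat J-J|\le\sigma\sqrt{\frac{2\log(4/\delta)}K}+11R. \tag{2}$$
If the hypothesis holds with $\delta=1/K$, then for that choice of $\delta$ and every $p\in[1,2]$,
$$\|\hat J-J\|_p\le\frac{\sigma}{\sqrt K}+10R+M_p\,e^{-\kappa(K-1)/p}. \tag{3}$$

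Bound (2), and bound (3) with $p=1$, hold whatever the value of $p^*$. For $p=2$, the IS moment affects the required sample size only through $\kappa^{-1}\log M_2$. For instance, if $T\le T_{\max}$ and $\mu\ge\mu_{\min}$ on $\mathcal X$, then $\log M_2\le T_{\max}\log(1/\mu_{\min})$, which is linear in the episode length.

**Proposition 5.2 (Finitely many runs).** Theorem 4.4(a) and (b) hold for $\hat J_B$ with any $B\ge1$, and the limits in (d) hold if $B/K\to\infty$. Bound (3) holds with an extra term $1/(2\sqrt B)$. Bound (2) holds with an extra term $\sqrt{\log(2/\delta)/(2B)}$, with probability at least $1-2\delta$.

## 6 An Example

Take one state and two actions. Each step continues with probability $\beta\in(0,1)$, whichever action is taken. Let $\mu$ be uniform, let $\pi$ always choose the first action, and let $f\equiv1$ and $\gamma>1/2$. Then
$$\operatorname{spr}B_p=\beta\gamma^p2^{p-1},\qquad p^*=\frac{\log(2/\beta)}{\log(2\gamma)}.$$
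For $\beta=\gamma=0.9$ we get $p^*\approx1.36$, so every unbiased estimator has infinite variance.

Average-DICE is the mean of independent variables $V_i=(1-\gamma)\sum_{j=0}^{Q_i}(2\gamma)^j$, where $\mathbb P(Q_i\ge j)=(\beta/2)^j=(2\gamma)^{-jp^*}$. Let $V'_i$ be independent copies. Symmetrization gives
$$\mathbb E\Big|\sum_i(V_i-J)\Big|\ge\tfrac12\mathbb E\Big|\sum_i(V_i-V_i')\Big|\ge\tfrac12\mathbb E\max_i|V_i-V_i'|\ge c\,K^{1/p^*}$$
for a constant $c>0$. The mean absolute error of Average-DICE is thus at least $cK^{-(1-1/p^*)}$. The exponent is about $0.26$ here, and it tends to zero as $\beta,\gamma\to1$. Relay-DICE has mean absolute error $O(K^{-1/2})$ for all $\beta$ and $\gamma$.

## 7 Conclusion

For almost every finite MDP, exact unbiasedness limits a distribution corrector to moments of order at most $p^*$. Relay-DICE has all moments of lower order, keeps nonnegative weights, and is efficient even when no unbiased estimator has finite variance. The results are tabular and require the behaviour policy to be known. We leave open the single critical order $p=p^*$, and the exact threshold when some pairs cannot terminate.

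## References

- Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.*
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Che, F., Chan, B., Ma, C., and Mahmood, A. R. (2025). Average-DICE: Stationary distribution correction by regression. arXiv:2503.02125.
- Diaconis, P. and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino.*
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*
- Grünewälder, S. and Obermayer, K. (2009). The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458.
- Hao, B., Ji, X., Duan, Y., Lu, H., Szepesvári, C., and Wang, M. (2021). Bootstrapping fitted Q-evaluation for off-policy inference. arXiv:2102.03607.
- Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML.*
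- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR.*
- Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quart. J. Math.*
- Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS.*
- Liu, Y., Bacon, P.-L., and Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. *ICML.*
- Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI.*
- Nachum, O., Chow, Y., Dai, B., and Li, L. (2019). DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. *NeurIPS.*
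- Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML.*
- Rowland, M., et al. (2020). Conditional importance sampling for off-policy learning. *AISTATS.*
- Sutton, R. S. and Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press.
- Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML.*
- van Aardenne-Ehrenfest, T. and de Bruijn, N. G. (1951). Circuits and trees in oriented linear graphs. *Simon Stevin.*
- van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *J. Roy. Statist. Soc. B.*
- Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *STOC.*
- Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS.*
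- Zhao, Y. and Qin, X. (2026). Safe to switch: Target-covered off-policy evaluation via policy replacement. arXiv:2612.28655.

## Appendix A: Derivation of the Distribution Corrector

### Proof of the Required Lemmas

**Lemma A.1.** Take the lists of a dataset of $k$ episodes, with their entries in any order. At most $k$ walkers, moved in any order, never read an empty list.

*Proof.* The list $\Lambda_\varsigma$ has $k$ entries and is read once per walker. Any other vertex $y$ occurs exactly $N_y$ times as an entry. Each read of $y$ is preceded by its own arrival at $y$, so there are at most $N_y$ such reads. ∎

**Lemma A.2.** The shuffled lists have the same joint law as the original lists.

*Proof.* Start at a visited vertex other than $\varsigma$ and repeatedly follow final entries. This leads to $\varsigma$, because the time of the last exit increases at each step until $\varsigma$ is reached.

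Now reorder the non-final entries arbitrarily, and run $K$ walkers to retirement one after another. By Lemma A.1 none gets stuck. They exhaust $\Lambda_\varsigma$ and read all $K$ entries equal to $\varsigma$.

Suppose some $\Lambda_y$ is not exhausted. Its final entry $y'$ is unread, so $y'\ne\varsigma$. Then $y'$ was entered fewer than $N_{y'}$ times, so $\Lambda_{y'}$ is not exhausted either. Iterating contradicts the first paragraph.

Every reordering therefore comes from exactly one dataset. These datasets have the same transition counts, and hence the same probability. Given the contents and final entries of the lists, all arrangements are equally likely, and shuffling preserves this law. ∎

**Infinite lists.** Give each vertex an infinite i.i.d. list, independently across vertices, with entries drawn from $\nu$, $\mu$ or $P$ as appropriate. Suppose the next list to read is chosen using only earlier reads and independent randomness. Then each read is a fresh draw.

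Running walkers one after another produces i.i.d. $\mu$-episodes. Let $N^{(k)}_y$ be the number of reads of $y$ made by the first $k$ of them, so that $N_y=N_y^{(K)}$. By Lemma A.1:

> (∗) Any schedule using at most $k$ walkers reads only among the first $N_y^{(k)}$ entries of each list.

By Lemma A.2 and (∗), the unconditional law of a run is that of steps 2–4 performed on the infinite lists.

The *ideal run* performs steps 2 and 3 on these lists with unlimited walkers. Let $\xi_k$ be the index $j$ at which it first needs a $(k+1)$-th walker, or $\infty$ if it never does. The actual run agrees with the ideal run until the supply ends, and $\xi=\xi_K$.

**Lemma A.3.** We have $\mathbb EZ=d$. For $k\ge1$ and $p\ge1$,
$$\mathbb E\gamma^{\xi_k}\le e^{-\kappa(k-1)},\qquad \|\gamma^\xi Y\|_p\le M_p\,e^{-\kappa(K-1)/p}.$$
Moreover, $M_1\le1$, and $M_p<\infty$ for $p<p^*$.

*Proof.* A scout looking for $x\in\mathcal X$ follows a fresh $\mu$-episode. Given the past, it succeeds with probability $h_x\ge h$, so every ideal search ends. The actions $A_j$ are drawn from $\pi$, and $S_{j+1}$ is a fresh read of $X_j$. The ideal path is therefore a $\pi$-episode, and its total additions have mean $d$.

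Condition on the history when step 4 starts, which includes $\xi$ and $X_\xi$. The remaining additions of the ideal run have mean
$$\gamma^\xi(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_\pi(i<T,\ X_i=\cdot\mid X_0=X_\xi).$$
In the actual run, the carrier follows a fresh $\mu$-episode from $S_\xi$. By change of measure, the additions in step 4 have this same mean. The earlier additions coincide, so $\mathbb EZ=d$.

If $\xi_k<\infty$, then $\xi_k$ equals the number of successes among the first $k-1$ scouts. Count a scout that is never needed as a success. Conditioning on the scouts in turn gives
$$\mathbb E\gamma^{\xi_k}\le(1-h+h\gamma)^{k-1}\le e^{-\kappa(k-1)}.$$
At the start of step 4, the conditional mean of $Y^p$ is at most $M_p^p$. Since $\gamma^{p\xi}\le\gamma^\xi$, the second inequality follows.

Change of measure gives $M_1\le1$. For $j\ge1$ and $x\in\mathcal X$,
$$\mathbb E_\mu\big[(\gamma^j\rho_{1:j})^p\,\mathbb 1[j<T]\mid X_0=x\big]\le(\max\rho)^p\max_s\,(B_p^{j-1}\mathbf 1)(s).$$
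This decays geometrically when $p<p^*$, so Minkowski's inequality gives $M_p<\infty$. ∎

### Proof of Theorem 4.4(a) and (b)

We have $Z\ge0$ and $\mathbb E\hat d=\mathbb EZ=d$, which proves (a). Also $0\le Zf\le1+\gamma^\xi Y$. Lemma A.3 and conditional Jensen give (b). ∎

## Appendix B: Efficiency

Throughout, $f$ takes values in $[0,1]$. Let $\hat\nu$ and $\hat P$ be the empirical initial law and kernel, with unvisited pairs sent to $\varsigma$. Let $\tilde d$ be the discounted distribution of $\pi$ in this empirical MDP, and put $\tilde J=\tilde df$. Almost surely $\tilde d$ is supported on $\mathcal X$. Let $N_*=\min\{N_y:y\in\mathcal X\cup\{\varsigma\}\}$.

### Comparison with the Empirical Model

**Lemma B.1.** There are functions $\bar J\in[0,1]$ and $\Delta\ge0$ of the dataset such that
$$|\hat J-\bar J|\le\Delta,\qquad|\bar J-\tilde J|\le H^2/N_*,$$
and, for all $p\ge1$,
$$\|\Delta\|_p\le\big(2|\mathcal X|e^{-\kappa K/4}\big)^{1/p}+M_p\,e^{-\kappa(K-1)/p}. \tag{4}$$

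*Proof.* Call the non-final entries of a list its *block*. Call a read a *path read* if it produces one of the states $S_0,S_1,\dots$ in step 2 or 3. Let $\zeta$ be the minimum of $\xi$ and the first $j$ for which the path read producing $S_j$ takes the final entry of its list.

**Couple the run with sampling without replacement.** Fix $\mathcal D$. Modify the run so that path reads take the last remaining entry of the block, while all other reads take the first. A final entry is still taken only when its block is empty. Given the past, the remaining entries of each block are in uniformly random order. The modification therefore does not change the law of the run.

Define a comparison path using the same shuffled blocks and the same randomness for actions. It has no scouts, reads each block from the back, and terminates if it finds an empty block. It samples each block without replacement. Let $\bar Z$ put mass $(1-\gamma)\gamma^j$ on its $j$-th pair, and set $\bar J=\mathbb E[\bar Zf\mid\mathcal D]$.

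The two paths agree at all indices $j<\zeta$. Apart from step 4, each measure receives mass at most $\gamma^\zeta$ from index $\zeta$ onward. Hence
$$|Zf-\bar Zf|\le\gamma^\zeta+\gamma^\xi Y. \tag{5}$$
Take $\Delta=\mathbb E[\gamma^\zeta+\gamma^\xi Y\mid\mathcal D]$.

**Couple sampling with and without replacement.** Assume $N_*>0$, as otherwise there is nothing to prove. A path in the empirical MDP chooses a uniform index from the whole relevant list at each step. Let the comparison path use that index for as long as it is an unused block index. At the draw producing $S_j$, this first fails with probability at most $(j+1)/N_*$. A failure there changes the discounted sum by at most $\gamma^j$. Thus
$$|\bar J-\tilde J|\le\sum_{j\ge0}\gamma^j\,\frac{j+1}{N_*}=\frac{H^2}{N_*}.$$

**Bound the exceptional term.** Return to the unmodified run on the infinite lists. Suppose $K\ge3$ and put $k=\lceil K/2\rceil$. Let $E$ be the event that episodes $k+1,\dots,K$ together visit every pair in $\mathcal X$. On $E$, we have $N_y^{(k)}<N_y$ for all $y\in\mathcal X\cup\{\varsigma\}$.

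The path reads producing $S_j$ for $j\le\xi_k$ are made with at most $k$ walkers launched. By (∗), on $E$ none of them takes a final entry. Since also $\xi\ge\xi_k$, we get $\zeta\ge\xi_k$ on $E$. Both $k-1$ and $K-k$ are at least $K/4$, so
$$\mathbb E\gamma^\zeta\le e^{-\kappa(k-1)}+|\mathcal X|(1-h)^{K-k}\le2|\mathcal X|e^{-\kappa K/4}.$$
For $K\le2$ the right side exceeds one, so the bound holds for all $K$. Now (4) follows from $\gamma^{p\zeta}\le\gamma^\zeta$, Lemma A.3 and conditional Jensen. ∎

### Linear Expansion

Let $(\nu',P')$ be any MDP and $d'$ its discounted distribution under $\pi$. Then
$$d'f-df=(\nu'-\nu)v+\gamma H\sum_xd'(x)\,(P'-P)v(x). \tag{6}$$
To see this, write $d'(s)=\sum_ad'(s,a)$. Multiply the Bellman equation
$$v(s)=\sum_a\pi(a|s)\big[(1-\gamma)f(s,a)+\gamma Pv(s,a)\big]$$
by $d'(s)$ and sum over $s$. Then substitute $d'(s)=(1-\gamma)\nu'(s)+\gamma\sum_xd'(x)P'(s|x)$.

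Put $w(x)=d(x)/m_x$ on $\mathcal X$ and $w=0$ elsewhere. For an episode $\tau$, define
$$\psi(\tau)=v(S_0)-J+\gamma H\sum_{j<T}w(X_j)\big(v(S_{j+1})-Pv(X_j)\big),\qquad L=\frac1K\sum_{i=1}^K\psi(\tau_i).$$
The terms of $\psi$ are martingale differences bounded by $H/h$, because $m_x\ge h_x\ge h$. Thus $\mathbb E\psi=0$ and $\mathbb E\psi^2=\sigma^2$. All moments of $\psi$ are finite, since $T$ has an exponential tail.

We use three standard inequalities.

- *Bernstein* (Boucheron et al., 2013, Theorem 2.10). Suppose independent $\eta_i$ satisfy $\sum_i\mathbb E|\eta_i|^r\le\frac{r!}2Vb^{r-2}$ for all integers $r\ge2$. Then $|\sum_i(\eta_i-\mathbb E\eta_i)|\le\sqrt{2Vt}+bt$, except with probability $2e^{-t}$.
- *Maximal Hoeffding.* For i.i.d. variables in $[0,1]$, the probability that some running mean of length at least $n_0$ exceeds the expectation by $t$ is at most $e^{-2n_0t^2}$. This is Ville's inequality applied to Hoeffding's exponential supermartingale.
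- *Freedman (1975).* Take a martingale started at zero with increments bounded by $b$ in absolute value. The probability that its absolute value ever exceeds $\sqrt{2Vt}+2bt/3$ while its predictable variation is at most $V$ is at most $2e^{-t}$.

**Lemma B.2.** Under the hypotheses of Theorem 5.1, put $u=\sqrt{\ell/(hK)}$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le\delta/K$ on which
$$\max_{x\in\mathcal X}\Big|\frac{N_x}{Km_x}-1\Big|\le3u,\qquad|\bar J-J-L|\le8R.$$

*Proof.* Note that $\ell\ge1$, $u\le1/6$ and $R=H^2\sqrt{|\mathcal S|}\,u^2$.

The number of visits to $x$ in one episode is zero with probability $1-h_x$. Otherwise it is geometric on $\{1,2,\dots\}$ with mean $m_x/h_x$. After division by $m_x$, its $r$-th moment is at most $r!\,h^{1-r}$. Bernstein's inequality with $V=2K/h$ and $b=1/h$ gives
$$|N_x/(Km_x)-1|\le2u+u^2\le3u,$$
except with probability $2e^{-\ell}$. When this holds for all $x\in\mathcal X$, we have $N_*\ge Kh/2$.

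Apply the maximal Hoeffding inequality to the infinite lists, with $n_0=Kh/2$. For total variation, take a union bound over the $2^{|\mathcal S|+1}$ subsets of $\mathcal S\cup\{\varsigma\}$. Each of the following then holds whenever $N_*\ge n_0$, outside an event of probability $2e^{-\ell}$:
$$|(\hat P-P)v(x)|\le u,\qquad \mathrm{TV}\big(\hat P(\cdot|x),P(\cdot|x)\big)\le u\sqrt{2|\mathcal S|},\qquad\mathrm{TV}(\hat\nu,\nu)\le u\sqrt{2|\mathcal S|}.$$
Let $\mathcal G$ be the event that all these bounds and the count bounds hold for all $x\in\mathcal X$. Then $\mathbb P(\mathcal G^c)\le(6|\mathcal X|+2)e^{-\ell}\le\delta/K$.

Work on $\mathcal G$. Applying (6) to indicator functions, and using $1+\gamma H=H$, gives
$$\sum_x|\tilde d(x)-d(x)|\le2Hu\sqrt{2|\mathcal S|}.$$
Applying (6) to $f$ gives
$$\tilde J-J-L=\gamma H\sum_{x\in\mathcal X}\Big(\tilde d(x)-d(x)\frac{N_x}{Km_x}\Big)(\hat P-P)v(x).$$
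The absolute value of the right side is at most $Hu\,\big(2Hu\sqrt{2|\mathcal S|}+3u\big)\le6R$. Finally, $|\bar J-\tilde J|\le2H^2/(Kh)\le2R$ by Lemma B.1. ∎

### Proof of Theorem 5.1

The hypothesis gives $K\ge36$, $\kappa K/4\ge9\ell$ and $1/K\le R$.

**Deviation bound.** Reveal the data one transition at a time. Then $KL$ is the terminal value of a martingale with increments bounded by $H/h$. Its total predictable variation is
$$K\operatorname{Var}_\nu(v)+\gamma^2H^2\sum_xN_x\,w(x)^2\operatorname{Var}_{P(\cdot|x)}(v),$$
which is at most $(1+3u)K\sigma^2$ on $\mathcal G$.

Put $t=\log(4/\delta)\le\ell$, and note that $\sigma^2\le H^2/(4h)$. By Freedman's inequality, on $\mathcal G$ and outside an event of probability $\delta/2$,
$$|L|\le\sigma\sqrt{\frac{2t}K}\Big(1+\frac{3u}2\Big)+\frac{2Ht}{3hK}\le\sigma\sqrt{\frac{2t}K}+2R.$$
By (4) with $p=1$ and Markov's inequality,
$$\mathbb P(\Delta>1/K)\le3|\mathcal X|Ke^{-9\ell}\le3\delta/8.$$
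The three failure probabilities sum to at most $\delta/2+3\delta/8+\delta/K\le\delta$. The three remainders sum to at most $2R+R+8R$. This proves (2).

**Moment bound.** Take $\delta=1/K$, so that $\mathbb P(\mathcal G^c)\le K^{-2}$. Since $|\bar J-J|\le1$, Lemma B.2 gives
$$\|\bar J-J\|_p\le\|\bar J-J\|_2\le\sigma/\sqrt K+8R+1/K.$$
Also $2|\mathcal X|e^{-9\ell}\le K^{-2}$, so the first term of (4) is at most $1/K$ for $p\le2$. Adding $\|\Delta\|_p$ proves (3). ∎

### Proof of the Limits in Theorem 4.4(d)

Fix $1\le p<p^*$ and take $\delta=K^{-2p}$. Lemma B.2 applies for all large $K$. By Hölder's inequality,
$$\|\bar J-J-L\|_p\le8R+\big(1+\|\psi\|_{2p}\big)\,\mathbb P(\mathcal G^c)^{1/(2p)}=O(\log K/K).$$
By (4), $\|\Delta\|_p$ is exponentially small. Hence $\sqrt K\,\|\hat J-J-L\|_p\to0$.

The central limit theorem gives $\sqrt KL\Rightarrow\sigma G$. Rosenthal's inequality bounds every moment of $\sqrt KL$ uniformly in $K$, so its absolute moments converge too. Both limits follow. ∎

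### Proof of Propositions 4.3 and 5.2

For Proposition 4.3, apply (2) with $f$ the indicator of $x$ and $\delta=K^{-2}$. The Borel–Cantelli lemma gives $\hat d(x)\to d(x)$ almost surely. The strong law gives $N_x/n\to m_x/\mathbb E_\mu[T]$.

For Proposition 5.2, parts (a) and (b) follow from Lemma A.3 and Minkowski's inequality. For the rest, couple each of the $B$ runs as in (5). This gives
$$|\hat J_B-\bar J-\eta|\le\Delta_B,$$
where $\Delta_B$ is the average of the right sides of (5). Given $\mathcal D$, the variable $\eta$ is a centred average of $B$ independent variables in $[0,1]$.

By Minkowski's inequality, $\Delta_B$ satisfies (4). Moreover $\|\eta\|_2\le1/(2\sqrt B)$, and Hoeffding's inequality gives $\mathbb P(|\eta|>t)\le2e^{-2Bt^2}$. In particular $\|\eta\|_p=O(B^{-1/2})$ for each $p$. The preceding proofs now apply with $\Delta_B$ in place of $\Delta$ and the additional term $\eta$. ∎

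## Appendix C: Lower Bounds

Replacing a randomized estimator by its conditional mean given $\mathcal D$ preserves unbiasedness and does not increase its $L^p$ norm or variance. We may therefore assume that $U$ is a function of $\mathcal D$.

### Proof of the Moment Threshold

Theorem 4.4(c) is the case $C=\mathcal S_\pi$ of the following result.

**Theorem C.1.** Let Assumptions 4.1 and 4.2 hold, and let $f\ge0$ have $v>0$ on $\mathcal S_\pi$. Let $C\subseteq\mathcal S_\pi$ satisfy $P(\varsigma|s,a)>0$ for all $s\in C$ and $a\in\mathcal A$. Let $p>1$, and suppose the restriction $B_p|_C$ has spectral radius $\lambda>1$.

Suppose $U$ is unbiased for $J$ under all kernels that are sufficiently close to $P$ and have the same support, with $\nu$ fixed. Then $\mathbb E|U|^p=\infty$, for every $K\ge1$.

*Proof.* Suppose $\|U\|_p<\infty$, and put $q=p/(p-1)$. We show that the mean of $U$ extends analytically along a curve of signed kernels on which the value blows up.

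**Define the curve.** For $\varepsilon>0$ and $s,s'\in\mathcal S$, set
$$\theta(s,a,s')=\begin{cases}(\gamma\rho(s,a))^{p-1}/\lambda,&s,s'\in C\text{ and }\pi(a|s)>0,\\ 1,&s\notin C,\\ \varepsilon,&\text{otherwise.}\end{cases}$$
For complex $z$, define
$$P_z(s'|x)=\theta(x,s')^zP(s'|x)\quad(s'\in\mathcal S),\qquad P_z(\varsigma|x)=1-\sum_{s'\in\mathcal S}P_z(s'|x).$$
Only the rows with state in $C$ change, and these have positive termination probability. So for real $z$ near zero, $P_z$ is a kernel with the same support as $P$.

For an episode $\tau$ of positive probability, the ratio
$$\mathcal L_z(\tau)=\prod_{j<T}\frac{P_z(S_{j+1}|X_j)}{P(S_{j+1}|X_j)}$$
is an entire function of $z$.

**Bound the likelihood ratio.** For real $t$, define a matrix on $\mathcal S$ by
$$Q_t(s,s')=\sum_a\mu(a|s)\,\theta(s,a,s')^{qt}P(s'|s,a).$$
The last factor of $\mathcal L_z$, which corresponds to termination, is bounded in modulus by a continuous function $b(z)$. Summing over episode lengths gives
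$$\mathbb E|\mathcal L_z|^q\le b(z)^q\sum_{j\ge0}\nu\,Q_{\operatorname{Re}z}^{\,j}\mathbf 1. \tag{7}$$

We have $\operatorname{spr}Q_0=\operatorname{spr}P_\mu<1$. As $\varepsilon\to0$, the matrix $Q_1$ tends to a block triangular matrix. Since $(p-1)q=p$, its diagonal blocks are $\lambda^{-q}B_p|_C$ and $P_\mu|_{\mathcal S\setminus C}$. The first has spectral radius $\lambda^{1-q}<1$, and the second has spectral radius at most $\operatorname{spr}P_\mu<1$. Fix $\varepsilon>0$ small enough that $\operatorname{spr}Q_1<1$.

By Kingman's theorem and continuity, $\operatorname{spr}Q_t<1$ on an open interval $I\supset[0,1]$. The right side of (7) is therefore locally bounded on the strip $\{\operatorname{Re}z\in I\}$.

**Continue the mean.** Put
$$F(z)=\mathbb E\Big[U\prod_{i=1}^K\mathcal L_z(\tau_i)\Big].$$
This is a series of entire functions indexed by the countably many datasets. By Hölder's inequality and independence, the terms in any set $\mathcal E$ of datasets have absolute sum at most $\|U\mathbb 1_{\mathcal E}\|_p\,\|\mathcal L_z\|_q^K$. The series thus converges locally uniformly, and $F$ is holomorphic on the strip.

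**Locate a singularity.** For real $t$, define a nonnegative matrix and a vector on $\mathcal S_\pi$ by
$$D_t(s,s')=\gamma\sum_a\pi(a|s)P_t(s'|s,a),\qquad f_\pi(s)=\sum_a\pi(a|s)f(s,a).$$
For real $t$ near zero, unbiasedness gives
$$F(t)=(1-\gamma)\sum_{j\ge0}\nu D_t^jf_\pi. \tag{8}$$

We have $\operatorname{spr}D_0\le\gamma$. Also $D_1|_C=B_p|_C/\lambda$, so $\operatorname{spr}D_1\ge1$. Let $t_0\in(0,1]$ be the first nonnegative $t$ with $\operatorname{spr}D_t=1$. On $[0,t_0)$, the right side of (8) equals $(1-\gamma)\nu(\mathrm{Id}-D_t)^{-1}f_\pi$, which is real analytic. By the identity theorem, (8) holds throughout $[0,t_0)$.

Since $\operatorname{spr}D_{t_0}=1$, some entry $(s,s')$ of $\sum_jD_{t_0}^j$ is infinite. The matrices $D_{t_0}$ and $D_0$ have the same zero entries. Because $s\in\mathcal S_\pi$ and $v(s')>0$, there are integers $i,i'\ge0$ with
$$(\nu D_{t_0}^i)(s)>0\qquad\text{and}\qquad(D_{t_0}^{i'}f_\pi)(s')>0.$$
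So the series in (8) diverges at $t_0$. By Fatou's lemma, $F(t)\to\infty$ as $t\uparrow t_0$. This contradicts the continuity of $F$ at $t_0$. ∎

### Proof of the Variance Bound in Theorem 4.4(d)

This is the Cramér–Rao argument. Assume that $U$ is unbiased with finite variance, and that $\sigma>0$. For small real $t$, define
$$\nu^t(s)=\nu(s)\big[1+t(v(s)-J)\big],\qquad P^t(s'|x)=P(s'|x)\big[1+t\gamma Hw(x)(v(s')-Pv(x))\big].$$
This is an MDP with the same support as the original. By (6), its value has derivative $\sigma^2$ at $t=0$.

The likelihood ratio of the dataset is a product of $n+K$ factors $1+t\eta_i$, where $|\eta_i|\le b:=H/h$ and $\sum_i\eta_i=KL$. It differs from $1+tKL$ by at most
$$t^2b^2(n+K)^2(1+|t|b)^{n+K}.$$
This is $O(t^2)$ in $L^2$, because $n$ has an exponential tail. We may therefore differentiate the unbiasedness identity at $t=0$, which gives $\operatorname{Cov}(U,KL)=\sigma^2$. Since $\operatorname{Var}(KL)=K\sigma^2$, the Cauchy–Schwarz inequality yields $\operatorname{Var}U\ge\sigma^2/K$. ∎
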